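# A Tradeoff between Size and Connection Strength for Boltzmann Machines that Simulate Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Maass simulate a threshold circuit with $s$ gates by a Boltzmann machine with $s$ non-input units. For a circuit of depth $d$ with $n$ inputs and polynomial size and weights, their connection strengths have size $n^{O(d)}$. We show that this is optimal for machines of linear size, up to the constant in the exponent, at all depths from a large constant up to a small multiple of $\log n$. More generally, for some constant $c>0$ and all $1/c\le d\le c\log n$, there are such circuits for which, whenever $1/c\le k\le d$, every equivalent machine with integer strengths and at most $c\,s(\log n)/k$ non-input units has a strength of size at least $n^{ck}$. The machine may have any connection graph and any signs. The same bound holds for the ratio of strength to temperature if the machine only has to be right with probability $2/3$ in thermal equilibrium. It follows that $\Theta(s\log n)$ units are necessary and sufficient, in the worst case, to bound the strengths by a polynomial whose degree does not depend on the depth.

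## 1 INTRODUCTION

A Boltzmann machine [AHS] has binary units and a real strength $S(\{u,v\})$ for each connection $\{u,v\}$, where $u=v$ is allowed. The consensus of a configuration $K$ is $C(K)=\sum S(\{u,v\})K(u)K(v)$. The input units are clamped, and we call all other units *free*. One free unit is the output. We write $H$ for the number of free units and $W$ for the largest absolute value of a strength. Logarithms $\log$ are to base 2.

Following [GM], the machine *computes* a Boolean function $f$ if, for every input $x$, all global maxima of the consensus have output $f(x)$. We also consider a weaker requirement. The machine *computes $f$ with bounded error at temperature $\tau$* if, for every $x$, the output is $f(x)$ with probability at least $2/3$ under the equilibrium distribution, which is proportional to $e^{C(K)/\tau}$. A machine with integer strengths that computes $f$ also does so with bounded error at temperature $1/(H+1)$, because $2^He^{-(H+1)}<1/2$.

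Gupta and Maass [GM] turn any threshold circuit into a Boltzmann machine with one free unit per gate (see also [P], [SO]). They make the connections into each gate strong enough to overrule all of its successors, so the strengths are multiplied from layer to layer. For depth $d$ and polynomial size and weights they reach $n^{O(d)}$. Accordingly, [GM] obtain polynomial strengths for circuits of constant depth, with a degree that grows with the depth.

This growth can be avoided by adding units. Penalty encodings of logic gates [WFB], combined with binary slack variables as in [Lu], give small strengths at the price of $O(\log n)$ units per threshold gate. With polynomial overhead in size, small weights also suffice for Hopfield nets with a prescribed initial state [O] and for evaluating circuits by local search [SY]. These results leave open whether one can have the size of [GM] and small strengths together.

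We prove that one cannot. For suitable circuits, every machine with $O(s)$ free units needs strengths $n^{\Omega(d)}$, for depths from a large constant up to a small multiple of $\log n$. The full factor $\log n$ in size is needed to make the exponent independent of the depth. The machine is only required to compute the same one-bit function as the circuit. It need not represent the gates, and it need not converge quickly.

The closest lower bounds that we know concern restricted architectures. Håstad [H] treats a single threshold gate, that is, a machine with no hidden units. The bounds of [MCPZ] and [RD] for small weights concern machines without connections between hidden units. The usual communication argument charges about $\log(nW)$ bits for each free unit. It cannot force superpolynomial strengths once $H\ge s$, since the circuit itself has a protocol with $O(s\log n)$ bits.

Our starting point is the familiar fact that the maximal consensus is a convex, piecewise linear function of the input (see [MRM] for its geometry). Suppose that one configuration is within $\varepsilon$ of optimal along a long segment of inputs. By convexity, some configuration is then within a much smaller distance of optimal along a short part of that segment. We design circuits in which even a short part moves the thresholds of later gates through their whole range. A machine with few units cannot anticipate all these positions, and this lets us repeat the argument many times. The underlying picture, that a wall of a convex piecewise linear function cannot end in a T-junction, is standard in the theory of regular subdivisions (see [JR]). We also use the sunflower lemma [ER] and a density increment argument in the style of [RM].

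Section 2 constructs the circuits, and Section 3 proves the lower bound. Section 4 states the tradeoff in terms of $n$, $s$ and $d$ and compares it with the upper bounds.

## 2 CONSTRUCTION OF THE THRESHOLD CIRCUITS

Let $L$ be a sufficiently large prime, and let $2\le t\le L$. We use the following parameters, which we have not tried to optimize:

$$r=L^{29},\quad J=L^{13},\quad q=L^{33},\quad M=4L^{44},\quad N=M^2,\quad G=N/L,\quad w=2q^3N .$$

The circuit $T_{L,t}$ has *stages* $1,\dots,t+1$. Each of the first $t$ stages has $r$ *main gates*, and the last stage has $rt$. Every main gate owns a private block of $w$ input variables. The number of ones in this block is the *count* of the gate. Thus there are $n=2rtw\le 64L^{217}$ inputs.

The main gates of each stage are divided into $L^{19}$ *groups* of equal size. Each group $\Gamma$ has an *address*

$$h_\Gamma=\Big(\sum_g\alpha_{\Gamma,g}\,g\Big)\bmod L .$$

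Here $g$ ranges over the outputs of all main gates of earlier stages. The coefficients $\alpha_{\Gamma,g}\in\{0,\dots,L-1\}$ are chosen below. In stage 1 all addresses are 0.

A main gate of group $\Gamma$ outputs 1 if and only if its count is at least $2qG(h_\Gamma+1)$. The output $f_{L,t}$ of the circuit is the parity of the main gates of the last stage.

**Lemma 2.1** *The function $f_{L,t}$ is computed by a threshold circuit $T_{L,t}$ of depth at most $4t+3$ with $s$ gates, where $2rt\le s\le 7rt$. Its weights and thresholds are integers of absolute value at most $n$.*

**Proof of Lemma 2.1:** Put $K=L^{10}$. The sum $U=\sum_g\alpha_{\Gamma,g}g$ is less than $LK^3$. We find the three base-$K$ digits of $\lfloor U/L\rfloor$ with three layers of $K-1$ gates each. For $i=1,\dots,K-1$:

- the gates $[U\ge iLK^2]$ sum to the first digit $Q_2$;
- the gates $[U-LK^2Q_2\ge iLK]$ sum to the second digit $Q_1$;
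- the gates $[U-LK^2Q_2-LKQ_1\ge iL]$ sum to the third digit $Q_0$.

Now $h_\Gamma=U-L(K^2Q_2+KQ_1+Q_0)$ is linear in the outputs of earlier gates. Hence each main gate is a threshold gate.

Each stage after the first adds depth 4 and fewer than $3KL^{19}=3r$ auxiliary gates. The final parity takes $rt+1$ gates in depth 2. No weight or threshold exceeds $2qGLK^2\le n$ in absolute value. $\square$

The outputs of the main gates in stages $1,\dots,\ell$ depend only on the counts of these gates. Call a list of $J$ count vectors for these stages an *$\ell$-line* if

- the $J$ count vectors are collinear in real space, and
- the $J$ resulting output vectors of the main gates in stages $1,\dots,\ell$ are affinely independent modulo $L$.

**Lemma 2.2** *The coefficients can be chosen so that, for every $\ell\in\{1,\dots,t\}$ and every $\ell$-line, at least $3/4$ of the groups of stage $\ell+1$ take all $L$ addresses on the $J$ points of the line.*

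**Proof of Lemma 2.2:** Suppose that the coefficients of stages $1,\dots,\ell$ are fixed. This determines the set of $\ell$-lines. Choose the coefficients of stage $\ell+1$ uniformly and independently.

Fix an $\ell$-line and a group. By affine independence, the $J-1$ differences between the first address and the others are independent and uniform modulo $L$. Some address is therefore missed with probability at most $L(1-1/L)^{J-1}\le e^{-J/(2L)}$. Different groups are independent. So the probability that at least a quarter of them miss an address is at most

$$2^{L^{19}}\exp\Big(-\frac{JL^{19}}{8L}\Big)=2^{L^{19}}\exp(-L^{31}/8).$$

Two distinct points determine a line, and a line contains at most $w+1$ count vectors. Hence there are at most $(w+1)^{2rt+J}=\exp(O(L^{30}\log L))$ $\ell$-lines. A union bound finishes the proof. $\square$

From now on the coefficients are fixed as in Lemma 2.2.

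## 3 THE CONNECTION STRENGTHS OF SMALL BOLTZMANN MACHINES

**Theorem 3.1** *Let $L$ be a sufficiently large prime, let $2\le t\le L$, and let $m$ be an integer with $1\le m\le t/2$. Suppose that a Boltzmann machine with $H$ free units and real strengths computes $f_{L,t}$ with bounded error at temperature $\tau$, and that*

$$(m+1)(H+2rt+1)\le\frac{rt\log L}{100}.\tag{1}$$

*Then $W/\tau\ge (L/3)^m/(2n^2)-1$.*

**Remarks:**

1. The theorem places no restriction on the connection graph or on the signs of the strengths.
2. A sequential machine that picks its units uniformly at random converges to the equilibrium distribution. The theorem therefore applies if such a machine, at a fixed temperature, is eventually right with probability $2/3$. The time that this takes does not matter.

We first normalize the machine. By scaling we may take $\tau=1$. We may assume $W\le L^L$, since otherwise there is nothing to prove. Connections that involve only input units have no effect, and we delete them. By (1) we have $H\le L^{31}\le n$, so at most $2n^2$ connections remain.

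Round each strength to the nearest multiple of $1/(100n^2)$. Every consensus value changes by at most $0.01$, so the error probability stays below $e^{0.02}/3<0.35$. We work with the rounded machine, whose strengths have absolute value at most $W+1$.

A *state* is an assignment $\sigma\in\{0,1\}^H$ to the free units. The machine may treat the variables of one block quite differently from each other. The first lemma finds inputs on which this does not matter.

**Lemma 3.2** *For each main gate $i$ there is an integer $\eta_i\in[q,2q)$, and for each point $z$ of the grid $Z=\{0,\dots,N\}^{2rt}$ there is an input $x(z)$, with the following properties. The count of gate $i$ in $x(z)$ is $\eta_iz_i$. For every state $\sigma$, the consensus $E_\sigma(z)$ of $\sigma$ on input $x(z)$ is an affine function of $z$.*

**Proof of Lemma 3.2:** We use the sunflower lemma [ER]: among more than $q!\,(F-1)^q$ distinct sets of size $q$ there are $F$ whose pairwise intersections are all equal.

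Fix a block. Each of its variables has a vector of $H$ strengths to the free units. Assign to each $q$-element subset of the block the sum of its vectors. Each coordinate of such a sum has at most $2^{L^2}$ possible values, so there are at most $2^{L^2H}\le2^q$ different sums. With $F=qN$, some sum is shared by at least

$$\binom wq2^{-q}\ge\Big(\frac w{2q}\Big)^q=(qF)^q>q!\,(F-1)^q$$

subsets. These subsets contain a sunflower of $F$ sets. Removing their common intersection leaves $F$ disjoint sets with equal sums and a common size $q'\in[1,q]$.

Unite these sets in bundles of $\lceil q/q'\rceil$. This gives $N$ disjoint sets with equal sums and a common size $\eta_i\in[q,2q)$. In $x(z)$, switch on the first $z_i$ of them and nothing else in the block. The consensus of any fixed state is then affine in $z$. $\square$

Put $\gamma_i=2qG/\eta_i$, so that $G<\gamma_i\le2G$. On input $x(z)$, a main gate $i$ with address $h$ outputs 1 if and only if

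$$z_i\ge\gamma_i(h+1).$$

Since $L\gamma_i>N$, we have:

$(*)$ *Every interval $(\xi,\xi+2G]$ contained in $(0,N]$ contains the threshold $\gamma_i(h+1)$ for some address $h$.*

Extend each $E_\sigma$ affinely to real $z$. The *deficit* of a state $\sigma$ is

$$D_\sigma(z)=\max_{\sigma'}E_{\sigma'}(z)-E_\sigma(z).$$

It is a nonnegative convex function. On the grid it is at most $\varepsilon_0=2n^2(W+1)$.

**Lemma 3.3** *Let $\varphi:[0,M]\to[0,\varepsilon]$ be convex. Let $\psi\le\varphi$ be affine with $\psi(k_0)=\varphi(k_0)$, where $M/4\le k_0\le3M/4$. Then $\varphi(k)-\psi(k)\le6\varepsilon(k-k_0)/M$ for $k_0\le k\le M$.*

**Proof of Lemma 3.3:** Convexity gives $\varphi(k)-\varphi(k_0)\le\varepsilon(k-k_0)/(M-k_0)$. Since $\psi(0)\le\varepsilon$ and $\psi(k_0)\ge0$, the slope of $\psi$ is at least $-\varepsilon/k_0$. Finally, $1/(M-k_0)+1/k_0\le6/M$. $\square$

We now define the object that is carried from stage to stage. Let $Y=\{0,\dots,M-1\}$. A *frame of level $\ell$* ($1\le\ell\le t$) *with bound $\varepsilon$* consists of a state $\sigma$, integer vectors $b_1,\dots,b_J$, and a nonempty set $A\subseteq Y^{2rt}$ of vectors that vanish on stages $1,\dots,\ell$. We require three conditions.

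**(F1)** The vectors $b_j$ are collinear, and each differs from $b_1$ by at most $G$ in every coordinate. The outputs of the main gates of stages $1,\dots,\ell$ at $b_1,\dots,b_J$ are affinely independent modulo $L$.

**(F2)** For all $j$ and all $y\in A$, the point $b_j+My$ lies in $Z$ and satisfies $D_\sigma(b_j+My)\le\varepsilon$.

**(F3)** All vectors in $A$ are congruent modulo 2.

The *density* of the frame is $\mu=|A|/M^p$, where $p$ is the number of coordinates in the stages after $\ell$. Note that $\mu\le1$. The map from $z$ to the counts is linear, so the $b_j$ give an $\ell$-line.

Let $\rho$ be the number of main gates in stage $\ell+1$. Write $\bar y\in Y^\rho$ for the part of $y$ in that stage. The frame is *concentrated* if there is a set $X\subseteq Y^\rho$ with $|X|\le L^{-\rho/20}M^\rho$ such that $\bar y\in X$ for at least half of all $y\in A$.

For $\ell<t$ we can always pass to level $\ell+1$ by *fixing* a value $v\in Y^\rho$ that occurs in $A$. We keep the vectors with $\bar y=v$, replace this part of them by zero, and add $Mv$ to stage $\ell+1$ of every $b_j$. This gives a frame with the same bound.

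The most frequent $v$ yields density at least $\mu$. If the frame is concentrated, it yields density at least

$$\tfrac12L^{\rho/20}\mu\ge L^{\rho/40}\mu.\tag{2}$$

For $\ell=t$, the same count shows that a concentrated frame satisfies $L^{rt/40}\mu\le1$.

**Lemma 3.4** *Suppose that a frame of level $\ell$ with bound $\varepsilon$ and density $\mu$ is not concentrated.*

*(a) If $\ell<t$, there is a frame of level $\ell+1$ with bound $3\varepsilon/L$ and density at least $2^{-(H+2rt+1)}\mu$.*

*(b) If $\ell=t$, then $\varepsilon\ge1$.*

**Proof of Lemma 3.4:** In this proof, "gate" means a main gate of stage $\ell+1$.

*Step 1: a common direction.* Fix $a\in A$. Let $X_1$ be the set of $v\in Y^\rho$ such that $|v_i-a_i|<16M/L$ for at least $\rho/4$ gates $i$. Then

$$|X_1|\le2^\rho(32/L)^{\rho/4}M^\rho\le L^{-\rho/20}M^\rho .$$

The frame is not concentrated, so there is an $a'\in A$ with $\bar a'\notin X_1$. Put $u=(a'-a)/2$. By (F3) this is an integer vector. It vanishes on stages $1,\dots,\ell$, and all its entries satisfy $|u_i|<M/2$.

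For $y\in A$, $1\le j\le J$ and $0\le k\le M$, define

$$z(j,y,k)=b_j+M\,\frac{y+a}2+ku .$$

For $k=0$ this is the midpoint of $b_j+My$ and $b_j+Ma$. For $k=M$ it is the midpoint of $b_j+My$ and $b_j+Ma'$. By (F2) and convexity,

$$D_\sigma(z(j,y,k))\le\varepsilon\qquad\text{for all real }k\in[0,M].\tag{3}$$

For integer $k$ the point $z(j,y,k)$ lies in $Z$.

The coordinates of $z(j,y,k)$ in stages $1,\dots,\ell$ are those of $b_j$. Hence the addresses in stage $\ell+1$ depend only on $j$.

Say that a gate has the *switch* $(j,k)$ if its outputs at $z(j,y,k)$ and $z(j,y,k+1)$ differ, where $k\in\{0,\dots,M-1\}$. A gate has at most one switch for each $j$. The switches of gate $i$ depend on $y$ only through $y_i$, and the same formula defines them for every value in $Y$. A switch is *central* if $M/4\le k<3M/4$.

*Step 2: many gates have central switches.* Let $I$ be the set of gates $i$ such that $|u_i|\ge8M/L$ and the group of $i$ takes all $L$ addresses as $j$ varies. By Step 1 and Lemma 2.2, $|I|\ge\rho/2$.

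Let $i\in I$ and $y\in A$. For $j=1$, coordinate $i$ moves by at least $(M/2)(8M/L)=4G$ between $k=M/4$ and $k=3M/4$. So it traverses an interval $[\xi,\xi+4G]\subseteq[0,N]$.

By $(*)$, some address puts the threshold of gate $i$ in $(\xi+G,\xi+3G]$. Choose a $j$ that produces this address. By (F1), changing the first index from 1 to $j$ shifts coordinate $i$ by at most $G$, so it still crosses the threshold. Thus every gate in $I$ has a central switch, for every $y\in A$.

*Step 3: most switches are not shared.* Call a gate *crowded* for $v\in Y^\rho$ if, when $\bar y=v$, one of its switches is also a switch of another gate. Let $X_2$ be the set of $v$ for which at least $\rho/4$ gates are crowded. We claim that $|X_2|\le L^{-\rho/20}M^\rho$.

Take $v\in X_2$, and join each crowded gate to one gate with which it shares a switch. Each component of the resulting graph has at most one cycle, so the graph is 3-colorable. Hence there is a set $I'$ of at least $\rho/12$ gates, each of which shares a switch with a gate outside $I'$.

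Fix $I'$ and the entries of $v$ outside $I'$. These determine at most $\rho J$ switches. Gate $i$ has a given switch $(j,k)$ only if coordinate $i$ of $z(j,y,k)$ lies in a certain interval of length $|u_i|<M/2$. That coordinate changes in steps of $M/2$ as $v_i$ varies, so at most one value of $v_i$ qualifies. Each $v_i$ with $i\in I'$ therefore has at most $\rho J$ possible values. Since $\rho J/M\le1/L$, we get

$$|X_2|\le2^\rho L^{-\rho/12}M^\rho\le L^{-\rho/20}M^\rho ,$$

as claimed.

The frame is not concentrated, so more than half of all $y\in A$ have $\bar y\notin X_2$. Choose $v\notin X_2$ such that $A_v=\{y\in A:\bar y=v\}$ has at least $|A|/(2M^\rho)$ elements. For this $v$, at least $\rho/4$ gates of $I$ are not crowded. Each of them has a central switch that belongs to no other gate.

*Step 4: proof of (a).* Divide $[M/4,3M/4)$ into $L$ windows of length $M/(2L)$. Since $\rho/(4JL)\ge J$, there are an index $j$ and integers $k_1<\dots<k_J$ in a single window such that $(j,k_1),\dots,(j,k_J)$ are switches of distinct gates $i_1,\dots,i_J$.

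The output of gate $i_\lambda$ at $k_\nu$ differs from its output at $k_1$ exactly when $\nu>\lambda$. So the differences of the output vectors, restricted to $i_1,\dots,i_{J-1}$, form a triangular matrix with diagonal entries $\pm1$. The output vectors of stage $\ell+1$ at $k_1,\dots,k_J$ are therefore affinely independent modulo $L$.

Some state $\sigma'$ maximizes the consensus at $z(j,y,k_1)$ for all $y$ in a set $A'\subseteq A_v$ with $|A'|\ge2^{-H}|A_v|$. For $y\in A'$, apply Lemma 3.3 along $k\mapsto z(j,y,k)$, with $\varphi=D_\sigma$, $\psi=E_{\sigma'}-E_\sigma$ and $k_0=k_1$. Its hypothesis holds by (3), and $\varphi-\psi=D_{\sigma'}$. We obtain

$$D_{\sigma'}(z(j,y,k_\nu))\le\frac{6\varepsilon}{M}\cdot\frac M{2L}=\frac{3\varepsilon}L\qquad(1\le\nu\le J).\tag{4}$$

We can now define the new frame. Its state is $\sigma'$. Its vector $b'_\nu$ is $b_j+k_\nu u$, with $M(v+\bar a)/2$ added in stage $\ell+1$. For $y\in A'$, let $y'$ be $(y+a)/2$ with its part in stage $\ell+1$ replaced by zero. The map $y\mapsto y'$ is injective on $A'$, and $b'_\nu+My'=z(j,y,k_\nu)$. The new set consists of the vectors $y'$ in the most frequent class modulo 2.

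Condition (F3) is clear, and (F2) follows from (4). The $b'_\nu$ are collinear, and they differ by at most $(M/(2L))(M/2)\le G$ in each coordinate. With the affine independence shown above, this gives (F1). The density is at least $\mu\cdot\frac12\cdot2^{-H}\cdot2^{-2rt}$.

*Step 5: proof of (b).* Take $y\in A_v$ and a central switch $(j,k_0)$ that belongs to exactly one gate. Since this is the last stage, $f_{L,t}$ has different values at $z(j,y,k_0)$ and $z(j,y,k_0+1)$.

Let $P$ and $P'$ be the equilibrium distributions on states at these two points. Their total variation distance is at least $0.65-0.35=0.3$. Pinsker's inequality gives $\mathrm{KL}(P\|P')\ge2(0.3)^2=0.18$, with natural logarithms.

Along $k\mapsto z(j,y,k)$, consider the convex function

$$\varphi=\ln\sum_{\sigma'}e^{E_{\sigma'}}-E_\sigma .$$

It lies between $D_\sigma$ and $D_\sigma+H$. By (3) its values are in $[0,\varepsilon+H]$. Let $\psi$ be its tangent at $k_0$. Each $E_{\sigma'}$ is affine in $k$, so

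$$\mathrm{KL}(P\|P')=\varphi(k_0+1)-\varphi(k_0)-\varphi'(k_0)=\varphi(k_0+1)-\psi(k_0+1).$$

By Lemma 3.3 this is at most $6(\varepsilon+H)/M$. Hence $\varepsilon\ge0.03M-H\ge1$. $\square$

**Proof of Theorem 3.1:** We begin with a frame of level 1. Number the main gates of stage 1 from 1 to $r$. Let $b_j$ have the entry $\lceil\gamma_i\rceil-i+j-1$ at gate $i$ of stage 1, and let it be zero in all other stages. At $b_j$, exactly the gates $1,\dots,j-1$ of stage 1 are on, so (F1) holds.

Let $A$ consist of all vectors in $Y^{2rt}$ that have even entries and vanish on stage 1. Let $\sigma$ be any state. This is a frame with bound $\varepsilon_0$ and density at least $2^{-2rt}$.

We advance to level $t$ in $t-1$ steps. If the current frame is not concentrated and Lemma 3.4(a) has been used fewer than $m$ times, we use it. Otherwise we fix the most frequent value. Fixing never lowers the density. By (1), the initial density and all losses from Lemma 3.4(a) together amount to a factor of at least

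$$2^{-(m+1)(H+2rt+1)}\ge L^{-rt/100}.$$

Suppose that Lemma 3.4(a) is used fewer than $m$ times. Then at least $t-m\ge t/2$ steps fix a value in a concentrated frame. By (2) each of these steps gains a factor $L^{r/40}$. The final density is then at least $L^{rt/80-rt/100}>1$, which is impossible.

So Lemma 3.4(a) is used $m$ times. The final frame has bound $(3/L)^m\varepsilon_0$ and density $\mu\ge L^{-rt/100}$. It is not concentrated, because $L^{rt/40}\mu>1$. Lemma 3.4(b) now gives

$$(3/L)^m\cdot2n^2(W+1)\ge1 .\qquad\square$$

## 4 APPLICATIONS

Call a threshold circuit with $n$ inputs *small* if it has at most $n$ gates and its weights and thresholds are integers of absolute value at most $n$. For a small circuit of depth $d$ with $s$ gates, the machine of [GM] has $H=s$ and $W=n^{O(d)}$.

**Corollary 4.1 (to Theorem 3.1):** *Let $c=10^{-5}$. For all sufficiently large $n$ and every integer $d$ with $1/c\le d\le c\log n$, there is a small circuit with $n$ inputs, one output, depth at most $d$ and $s\ge n^{1/8}$ gates, whose function $f$ has the following property. Let $1/c\le k\le d$, and consider any Boltzmann machine with*

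$$H\le\frac{c\,s\log n}{k}.$$

*(i) If the machine has integer strengths and computes $f$, then $W\ge n^{ck}$.*

*(ii) If it has real strengths and computes $f$ with bounded error at temperature $\tau$, then $W/\tau\ge n^{ck}$.*

**Proof of Corollary 4.1:** Choose a prime $L$ between $n^{1/218}/2$ and $n^{1/218}$. For large $n$ we have $L/3\ge n^{1/220}$. Put $t=\lfloor(d-3)/4\rfloor$ and take $T_{L,t}$. This circuit has at most $n$ inputs. We add unused inputs to reach $n$, and clamp them to 0 in the machine. By Lemma 2.1 the circuit is small, has depth at most $d$, and has $s\ge L^{29}\ge n^{1/8}$ gates.

Let $m=\lfloor k/10\rfloor$, so that $1\le m\le t/2$. Using $s\le7rt$ and $k\le c\log n$, we find

$$(m+1)(H+2rt+1)\le\frac k5\Big(\frac{7c\,rt\log n}k+3rt\Big)\le2c\,rt\log n\le\frac{rt\log L}{100}.$$

So Theorem 3.1 applies and gives $W/\tau\ge n^{m/220}/(2n^2)-1$. In case (i) we take $\tau=1/(H+1)\ge1/n$. In both cases the quantity to be bounded is at least $n^{k/2200-4}\ge n^{ck}$. $\square$

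The choice $k=d$ covers every machine with $H\le s$. Thus the strengths of [GM] are optimal for their number of units, up to the constant in the exponent, throughout this range of depths. If $H\le Cs$ for a constant $C\ge1$, the choice $k=\min\{d,(c\log n)/C\}$ still gives $W=n^{\Omega(d)}$.

The bound on the number of units is tight as well. The following standard use of slack variables (compare [Lu]) shows this.

**Proposition 4.2** *The function of a small circuit with $s$ gates, of any depth, is computed by a Boltzmann machine with $O(s\log n)$ free units and integer strengths of size $O(n^5)$.*

**Proof of Proposition 4.2:** Let $2^b$ be the least power of two above $3n^2$. Give each gate $g$ the free units $y_g,y_{g,0},\dots,y_{g,b-1}$. Let $\lambda_g$ be the weighted sum of the units for the predecessors of $g$, minus the threshold of $g$. Then $|\lambda_g|<2^b$.

Expand the following expression, use $y^2=y$, and drop the constant term to obtain the consensus function:

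$$-\sum_g\Big(\lambda_g+2^b-2^by_g-\sum_{i<b}2^iy_{g,i}\Big)^2 .$$

The square for $g$ vanishes exactly when the units of $g$ hold the binary digits of $\lambda_g+2^b$. In that case $y_g=1$ if and only if $\lambda_g\ge0$. So the unique global maximum evaluates the circuit. The strengths have size $O(s4^b)=O(n^5)$. $\square$

**Corollary 4.3** *Fix $\kappa\ge6$, and let $(\kappa+1)/c\le d\le c\log n$ with $n$ large. To compute the function of a small circuit of depth at most $d$ with $s$ gates using integer strengths of size at most $n^\kappa$, $O(s\log n)$ free units always suffice. For the circuits of Corollary 4.1, more than $c^2s(\log n)/(\kappa+1)$ free units are necessary.*

**Proof of Corollary 4.3:** Combine Proposition 4.2 with Corollary 4.1 for $k=(\kappa+1)/c$. $\square$

**Remarks:**

1. Corollary 4.1 of [GM] gives polynomial strengths for circuits of constant depth. If the depth tends to infinity, however slowly, no simulation of small circuits with $o(s\log n)$ free units achieves polynomial integer strengths. At depth $\Theta(\log n)$, machines of linear size need strengths $n^{\Omega(\log n)}$.

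2. For depths beyond $\log n$, our lower bound for linear size stays at $n^{\Omega(\log n)}$. The reason is that every use of Lemma 3.4(a) loses a factor $2^{H+2rt+1}$ in density. We do not know whether $n^{\Omega(d)}$ is necessary at all depths.

3. The coefficients in Lemma 2.2 are chosen at random, so the circuits are not explicit. The constant $c$ is far too small for the bounds to matter at practical sizes.

## References

[AHS] D.H. Ackley, G.E. Hinton, T.J. Sejnowski, A learning algorithm for Boltzmann machines, Cognitive Science, 9, 1985, pp. 147-169.

[ER] P. Erdős, R. Rado, Intersection theorems for systems of sets, J. London Math. Soc., 35, 1960, pp. 85-90.

[GM] A. Gupta, W. Maass, A method for the efficient design of Boltzmann machines for classification problems, Advances in Neural Information Processing Systems 3 (NIPS 1990).

[H] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math., 7, 1994, pp. 484-492.

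[JR] R. Jaume, G. Rote, Recursively-regular subdivisions and applications, J. Computational Geometry, 7, 2016.

[Lu] A. Lucas, Ising formulations of many NP problems, Frontiers in Physics, 2, 2014, article 5.

[MCPZ] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel, On the representational efficiency of restricted Boltzmann machines, Advances in Neural Information Processing Systems 26, 2013.

[MRM] A. Moore, Z. Richey, I. Martin, Geometric theory of Ising machines, arXiv:2507.12626, 2025.

[O] P. Orponen, On the computational power of discrete Hopfield nets, Proc. ICALP 1993, Lecture Notes in Computer Science 700, Springer.

[P] I. Parberry, Circuit Complexity and Neural Networks, MIT Press (Cambridge, 1994).

[RD] T. Reinhart, G. De les Coves, Going deep, reaching further: What can Boltzmann machines efficiently represent?, arXiv:2610.39731, 2026.

[RM] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica, 19, 1999, pp. 403-435.

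[SO] J. Šíma, P. Orponen, General-purpose computation with neural networks: a survey of complexity theoretic results, Neural Computation, 15, 2003, pp. 2727-2778.

[SY] A.A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comp., 20, 1991, pp. 56-87.

[WFB] J.D. Whitfield, M. Faccin, J.D. Biamonte, Ground state spin logic, arXiv:1205.1742, 2012.
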